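# A tight approximation ratio for the facility location problem with four or more submodular penalties

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the *facility location problem with $k$ submodular penalties* (FLPSP$_k$). Each client is either connected to an open facility at a metric cost or handed to one of $k$ outside providers, each of which charges a monotone submodular function of the set it receives. The case $k=1$ is the known facility location problem with submodular penalty. We show that for every fixed $k\ge4$ the best ratio achievable with polynomially many value-oracle calls is exactly $k/2+3/4$. This ratio is attained by a deterministic polynomial-time LP-rounding algorithm, and any smaller constant ratio requires exponentially many calls, even for ultrametrics with unit opening costs. For ultrametrics, $k/2+3/4$ is the exact ratio for every fixed $k\ge2$. For general metrics and $k\in\{2,3\}$, we place the best ratio between $k/2+3/4$ and $k/2+1$. In particular, the ratio 2 of Li, Du, Xiu and Xu for one penalty can be achieved with two.

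**Keywords:** Approximation algorithm · Facility location problem · LP rounding · Submodular function · Oracle lower bound

**Mathematics Subject Classification** Primary 68W25; Secondary 90C27

## 1 Introduction

In the metric *facility location problem* (FLP) one opens facilities and connects every client to one of them, minimizing the sum of opening and connection costs. Its first constant approximation ratio is due to Shmoys et al. [22]. Later milestones include the greedy JMS algorithm [14, 15] and the 1.488-approximation of Li [16]. Guha and Khuller [10] proved a hardness bound of $1.463\ldots$, which has recently been matched [12, 20].

In the penalty versions, clients may be rejected at a price. Linear penalties were introduced by Charikar et al. [3] (see also [1]), and submodular penalties by Hayrapetyan et al. [13]. A submodular penalty models an outside provider with economies of scale. In this paper we ask what happens when there are several such providers.

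Formally, an instance of the FLPSP$_k$ has a set $\mathcal F$ of facilities with opening costs $f_i\ge0$, a set $\mathcal D$ of clients, and a metric $c$ on $\mathcal F\cup\mathcal D$ (distinct points may be at distance zero). It also has nondecreasing submodular functions $P_1,\dots,P_k:2^{\mathcal D}\to\mathbb R_+$ with $P_l(\emptyset)=0$, given by value oracles. We choose $O\subseteq\mathcal F$ and $S_1,\dots,S_k\subseteq\mathcal D$ to minimize
$$\sum_{i\in O}f_i+\sum_{j\notin S_1\cup\dots\cup S_k}\min_{i\in O}c_{ij}+\sum_{l=1}^kP_l(S_l).$$
The providers cannot be merged into one submodular penalty. For example, suppose one takes any part of $\{a,b\}$ for a flat fee of 1, another does the same for $\{b,d\}$, and all other uses are expensive. Then rejecting $\{b\}$, $\{a,b\}$ or $\{b,d\}$ costs 1, while rejecting $\{a,b,d\}$ costs 2.

For $k=1$, Li, Du, Xiu and Xu [17] gave a 2-approximation algorithm, improving on [6, 13]. Extending Geunes et al. [7], they also showed how to add a submodular penalty to any covering problem with an LP-based ratio $\alpha$, obtaining the ratio $(1-e^{-1/\alpha})^{-1}>\alpha+1/2$. Repeating this step, starting from their ratio 2, gives no better than $k/2+3/2$.

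Without facilities, the FLPSP$_k$ is the *monotone submodular cost allocation* problem [5, 21, 24]. Mizutani [19] recently gave a $k/2$-approximation for it, based on Lovász's rounding for vertex cover in $k$-partite hypergraphs [18]. The ratio for that vertex cover problem is optimal under the Unique Games Conjecture [11]. Far-apart facilities can serve as one more vertex class, so under the same conjecture the FLPSP$_k$ has no constant ratio below $k/2+1/2$.

In short, each provider should cost $1/2$, and the question is how much the facility location part adds. We know of no earlier work on it. Our results, all for fixed $k$, are the following.

(i) For $k\ge2$ we give a deterministic $(k/2+1)$-approximation algorithm for the FLPSP$_k$. We also extend the framework of [17] to $k\geq2$ penalties, with ratio $\alpha+k/2$.

(ii) For $k\ge4$ we prove that the same algorithm has ratio $k/2+3/4$. For ultrametrics, a variant has this ratio for all $k\ge2$.

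(iii) For $k\ge2$ we prove, with no complexity assumption, that every constant ratio below $k/2+3/4$ requires exponentially many oracle calls, even for ultrametrics with unit opening costs.

Thus for $k\ge4$ facility location adds exactly $3/4$, and general metrics are no harder than ultrametrics, on which the FLP itself is polynomially solvable. The constant 1.463 plays no role. For general metrics and $k\in\{2,3\}$ a gap of $1/4$ remains, and we make no claim about $k=1$.

The difficulty in (ii) is that, after scaling the LP solution, we must serve clients that see as little as half a unit of facility mass, with no further loss in opening cost. We handle this in the analysis by moving facility mass in step with a random threshold, keeping its expectation fixed. Clusters of mass one half are familiar from $k$-median rounding [2, 4], and distance quantiles from [16, 17, 22]. The new ingredient is the rule that decides how much mass may move. The lower bound combines a gap construction on small trees with hidden-set functions of the kind used in [8, 23].

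Section 2 gives the algorithm and proves (i). Sections 3 and 4 prove (ii) for general metrics and for ultrametrics, respectively. Section 5 proves (iii).

Throughout, $n_c=|\mathcal D|$, $t^+=\max\{t,0\}$, and $\mathbf 1[\cdot]$ denotes an indicator.

## 2 Algorithmic scheme for problems with several submodular penalties

### 2.1 An LP-rounding algorithm for the FLPSP$_k$

For $z\ge0$, let $P_l'(z)=\int_0^\infty P_l(\{j:z_j\ge t\})\,dt$ be the Lovász extension of $P_l$. It is convex and positively homogeneous, and it agrees with $P_l$ on incidence vectors. We use the following extension of the relaxation in [6]:
$$
\begin{aligned}
\min\quad&\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}+\sum_{l}P_l'(z^l)\\
\text{s.t.}\quad&\sum_i x_{ij}+\sum_l z^l_j=1,\quad\forall j\in\mathcal D,\\
&0\le x_{ij}\le y_i,\quad z_j^l\ge0,\quad\forall i,j,l.
\end{aligned}\tag{2.1}
$$
It can be solved in polynomial time by the ellipsoid method [9]. Denote its value by $\mathrm{LP}$.

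**Algorithm 2.1**

STEP 1. Compute an optimal solution $(x^*,y^*,z^*)$ of (2.1).

STEP 2. For each $l$, list the at most $n_c+1$ level sets $\{j:z_j^{*l}\ge t\}$, $t\ge0$.

STEP 3. For every choice of one level set $S_l$ for each $l$, hand $S_l$ to provider $l$ and run the JMS algorithm on the remaining clients.

STEP 4. Output the cheapest solution found.

For $\tilde y\in\mathbb R_+^{\mathcal F}$ of total mass at least 1, let $C_j(\tilde y)$ be the cost of assigning $j$ fractionally to the nearest unit of $\tilde y$. We need one fact about the JMS algorithm, its $(1,2)$ bifactor guarantee against fractional solutions [14, 15]: on any client set $A$, and for any such $\tilde y$, its cost is at most
$$\sum_if_i\tilde y_i+2\sum_{j\in A}C_j(\tilde y).\tag{2.2}$$

To prove a ratio $\rho$, we work with the scaled solution $(x,y,z)=\rho\,(x^*,y^*,z^*)$. Put
$$w_j=\sum_ix_{ij}=\rho-\sum_lz_j^l .$$
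We regard facility $i$ as an interval of length $y_i$ made of co-located copies, so that $y$ is a measure, of total mass $Y\ge w_j$.

For a client $j$, list the copies by nondecreasing distance from $j$. For $0<p\le Y$, let $\iota_j(p)$ be the copy in position $p$, let $h_j(p)$ be its distance from $j$, and let $B_j(p)=\iota_j((0,p])$. Note that $|h_j(p)-h_{j'}(p)|\le c_{jj'}$.

Let $q_j(r)$ be the mass within distance $r$ of $j$. Then $h_j(p)>r$ if and only if $p>q_j(r)$, and
$$H_j:=\int_0^{w_j}h_j(p)\,dp=\int_0^\infty (w_j-q_j(r))^+dr\le\sum_ic_{ij}x_{ij}.\tag{2.3}$$

Let $\beta_1,\dots,\beta_k$ be uniform on $[0,1]$, with any joint distribution, and put $S_l=\{j:z_j^l\ge\beta_l\}$. Let $\mathcal E_j$ be the event that $j$ is not rejected, that is, $\beta_l>z^l_j$ for all $l$.

**Lemma 2.2** *Suppose that a random vector $\tilde y\ge0$ has total mass at least 1 whenever some $\mathcal E_j$ occurs, that $\mathbb E\,\tilde y\le y$, and that*
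$$2\,\mathbb E\big[\mathbf 1[\mathcal E_j]\,C_j(\tilde y)\big]\le H_j\quad\text{for all }j.\tag{2.4}$$
*Then Algorithm 2.1 returns a solution of cost at most $\rho\,\mathrm{LP}$.*

**Proof:** The algorithm tries every possible outcome $(S_1,\dots,S_k)$, so it suffices to bound the expected cost. We have
$$\mathbb E\,P_l(S_l)=\int_0^1P_l(\{j:z^l_j\ge t\})\,dt\le P'_l(z^l).\tag{2.5}$$
By (2.2)–(2.4), the expected cost of serving the other clients is at most $\sum f_iy_i+\sum c_{ij}x_{ij}$. These bounds add up to $\rho\,\mathrm{LP}$. □

As in Lovász's rounding [18], our thresholds have a constant sum. If $\xi_1+\dots+\xi_n$ is a constant $\sigma$, we call $\{\xi_1>a_1,\dots,\xi_n>a_n\}$ an *orthant event* with *slack* $\sigma-\sum a_i$. Here the $a_i$ are arbitrary reals. An orthant event with nonpositive slack is empty.

A variable $\beta$ that is uniform on $[0,1]$ can be *split* into
$$(\beta',\beta'')=\begin{cases}(1/2-\beta,\ 2\beta),&\beta\le1/2,\\(3/2-\beta,\ 2\beta-1),&\beta>1/2.\end{cases}$$
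Both new variables are uniform on $[0,1]$, and $\beta'+\beta''=\beta+1/2$. If $\beta'>a'$ and $\beta''>a''$, then $\beta>a'+a''-1/2$. Hence each orthant event after a split is contained in an orthant event with the same slack before it. So splitting preserves any bound on the probabilities of orthant events in terms of their slack.

Starting from the pair $(\beta,1-\beta)$ and splitting $k-2$ times, we obtain the following.

**Lemma 2.3** *For $k\ge2$ there are $\beta_1,\dots,\beta_k$, uniform on $[0,1]$ and with sum $k/2$, such that every orthant event with slack $t>0$ has probability at most $t$.*

**Theorem 2.4** *For every fixed $k\ge2$, Algorithm 2.1 is a $(k/2+1)$-approximation algorithm for the FLPSP$_k$.*

**Proof:** Take $\rho=k/2+1$, the thresholds of Lemma 2.3, and $\tilde y=y$. The event $\mathcal E_j$ has slack $w_j-1$, so it is empty unless $w_j>1$. In that case $C_j(y)\le H_j/w_j$ and $\Pr[\mathcal E_j]\le\min\{1,w_j-1\}\le w_j/2$. Now apply Lemma 2.2. □

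### 2.2 The general framework

Replace the FLP by any covering problem on $\mathcal D$. The following restates the assumptions of [7, 17].

**Assumption 2.5** *There are $\alpha\ge1$ and $\bar\varphi:[0,1]^{\mathcal D}\to\mathbb R_+$ such that*

1) *at the incidence vector of any set $A$, $\bar\varphi$ is at most the cost of serving $A$;*

2) *given $w$ and $t\in(0,1]$, we can efficiently serve $\{j:w_j\ge t\}$ at cost at most $\alpha\bar\varphi(w)/t$;*

3) *we can efficiently minimize $\bar\varphi(w)+\sum_lP'_l(z^l)$ subject to $w+\sum_l z^l=\mathbf 1$ and $w,z^l\ge0$.*

**Theorem 2.6** *Under Assumption 2.5, the covering problem with a fixed number $k\ge2$ of submodular penalties has an $(\alpha+k/2)$-approximation algorithm.*

**Proof:** Let $(w^*,z^*)$ solve the problem in 3), let $\rho=\alpha+k/2$, and reject $S_l=\{j:\rho z_j^{*l}\ge\beta_l\}$ using Lemma 2.3. Every remaining client has $w_j^*>\alpha/\rho$, so these clients can be served at cost $\rho\bar\varphi(w^*)$. The penalties are bounded by (2.5). Trying all tuples of level sets removes the randomness. □

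## 3 Improved $(k/2+3/4)$-approximation for $k\ge4$

From now on $\rho=k/2+3/4$. In the proof of Theorem 2.4, every unrejected client saw a full unit of facility mass. Now it will be guaranteed only a random amount $X\in[1/2,1]$.

### 3.1 The thresholds

**Lemma 3.1** *For $k\ge2$ there are $\beta_1,\dots,\beta_k$, uniform on $[0,1]$, and $X$, uniform on $[1/2,1]$, with $X+\sum_l\beta_l=\rho$, such that every orthant event of $(\beta_1,\dots,\beta_k,X)$ with slack $t>0$ has probability at most $t$. If $k\ge4$, this probability is also at most $t^2/7$ for $t\le1$, and at most $(4t/9)^2$ for $t\le9/4$.*

**Proof:** Since splitting preserves these bounds, it suffices to treat $k=2$ and $k=4$.

For $k=2$, take $a$ uniform on $[0,1/4]$ and, independently, $N$ uniform on $\{0,1,2,3\}$. Put
$$\beta_1=a+N/4,\qquad\beta_2=a+(3-N)/4,\qquad X=1-2a.$$
Consider the event $\{\beta_1>a_1,\beta_2>a_2,X>q\}$, with slack $t=7/4-a_1-a_2-q$, and let $\delta=(a_1-a_2+3/4)/2$. Given $N$, the event confines $a$ to an interval of length $(t/2-|\delta-N/4|)^+$. So its probability is at most
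$$\sum_{N\in\mathbb Z}\min\{1/4,\ (t/2-|\delta-N/4|)^+\}.$$
If $t\le1/2$, at most two terms are nonzero. One term is at most $t/2$, and two nonzero terms sum to at most $t-1/4$. If $t\ge1/2$, the $N$th term is the length of the intersection of $[N/4,(N+1)/4]$ with the interval of length $t-1/4$ centered at $\delta+1/8$, so the sum is $t-1/4$. In both cases the probability is at most $\max\{t/2,\,t-1/4\}$.

For $k=4$, add an independent pair $(\beta_3,\beta_4)=(\beta_3,1-\beta_3)$. A nonempty orthant event is the intersection of two independent ones, with positive slacks $t_1+t_2=t$. Its probability is at most
$$\max\{t_1/2,\ t_1-1/4\}\cdot t_2\le\max\{t^2/8,\ ((t-1/4)^+)^2/4\}.$$
This is at most $9t^2/64\le t^2/7$ for $t\le1$, and at most $16t^2/81$ for $t\le9/4$. These bounds also imply the bound $t$. □

With these thresholds, the event $\mathcal E_j\cap\{X>q\}$ has slack $w_j-q$. In particular, $\mathcal E_j$ implies $X<w_j$.

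### 3.2 Moving the facility mass

We now build the vector $\tilde y=y^X$ for Lemma 2.2. It is used only in the analysis. We may assume $Y>1/2$, since otherwise every client is rejected.

Let $r_j=h_j(1/2)$. Scan the clients by nondecreasing $r_j$, and make $j$ a *center* if $c_{ju}>2r_j$ for every earlier center $u$. Then:

- distinct centers satisfy $c_{uu'}>2\max\{r_u,r_{u'}\}$;
- every client $j$ has a *home* center $u$ with $r_u\le r_j$ and $c_{ju}\le2r_j$.

For a center $u$ and $1/2\le p\le\min\{1,Y\}$, define
$$\Delta_u=\min_{u'\ne u}\,(c_{uu'}+r_u+r_{u'}),\qquad\theta_u(p)=\min\Big\{1,\ \frac{3\,(h_u(p)+r_u)}{\Delta_u}\Big\},$$
where $u'$ ranges over the centers. If $u$ is the only center, put $\theta_u=0$. The function $\theta_u$ is nondecreasing. The *core* and the *shell* of $u$ are
$$K_u=B_u(1/2),\qquad L_u=\{\iota_u(p):1/2<p\le\min\{1,Y\},\ \theta_u(p)<1\}.$$

The sets $K_u\cup L_u$ are pairwise disjoint. Indeed, for $u'\neq u$, the inequality $\theta_u(p)<1$ gives $3h_u(p)<c_{uu'}+r_{u'}<\frac32c_{uu'}$. So every point of $K_u\cup L_u$ is at distance less than $c_{uu'}/2$ from $u$.

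The measure $y^X$ is obtained from $y$ by two changes at each center $u$:

1. the density at $\iota_u(p)\in L_u$ is lowered from 1 to $\theta_u(p)$;
2. if $X\le Y$, an *atom* of mass $(1-\theta_u(X))/2$ is added at $\iota_u(X)$.

Thus a shell point gives up mass only to the extent that it is much closer to its own core than any other core is. The cores are never changed.

**Lemma 3.2** *We have $\mathbb E\,y^X=y$. If some $\mathcal E_j$ occurs, then $y^X$ has total mass at least 1.*

**Proof:** Since $X$ has density 2, the atom of $u$ returns in expectation the mass $(1-\theta_u(p))\,dp$ to $\iota_u(p)$, which is what was removed. For the second claim, two cores have total mass 1. If there is only one center, then $X<w_j\le Y$, and its core and its atom each have mass $1/2$. □

**Lemma 3.3** *Let $j$ be a client with $X<w_j$, and put $s=w_j-1/2$. Then*
$$C_j(y^X)\le\begin{cases}\dfrac{9H_j}{8s},&s\ge27/16,\\[2mm]\dfrac{4H_j}{3s},&s\ge1,\\[2mm]\dfrac43H_j+\big(5(1-s)+12(X-s)^+\big)h_j(X),&s<1.\end{cases}$$

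**Proof:** Write $w=w_j$, $H=H_j$, $B=B_j(w)$ and $R=h_j(X)\ge r_j$. Let $v$ be the least radius within which $j$ sees $y^X$-mass at least 1. Then
$$C_j(y^X)=v-I,\qquad\text{where } I=\int(v-c_{ij})^+\,dy^X(i).$$
For a center $u$ put $d_u=c_{ju}+r_u$. The core $K_u$ lies within distance $d_u$ of $j$, so
$$v\le\max\{d_u,d_{u'}\}\quad\text{for distinct centers }u,u'.\tag{3.1}$$
Let $u^*$ minimize $d_u$, and let $g(i)$ be the density of $y^X$ with respect to $y$, ignoring the atoms.

We claim that every $i\notin L_{u^*}$ satisfies
$$g(i)\,(v-c_{ij})^+\ge\mu\,(v-\nu c_{ij})\quad\text{for }(\mu,\nu)=\big(1,\tfrac43\big)\text{ and }\big(\tfrac{16}{27},\tfrac98\big).\tag{3.2}$$
This is clear if $c_{ij}\ge v$ or $g(i)=1$. Otherwise $i=\iota_u(p)\in L_u$ for some $u\ne u^*$. By (3.1), $d_u\ge v$. By the triangle inequality,
$$\Delta_u\le d_u+d_{u^*}\le2d_u\qquad\text{and}\qquad h_u(p)+r_u\ge d_u-c_{ij}.$$
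Hence $g(i)\ge\frac32(1-c_{ij}/d_u)\ge\frac32(1-\xi)$, where $\xi=c_{ij}/v$. The claim now follows from
$$\tfrac32(1-\xi)^2-\big(1-\tfrac43\xi\big)=\tfrac32\big(\xi-\tfrac59\big)^2+\tfrac1{27},\qquad\tfrac32(1-\xi)^2-\tfrac{16}{27}\big(1-\tfrac98\xi\big)=\tfrac32\big(\xi-\tfrac79\big)^2 .$$

A shell has mass at most $1/2$, so $y(B\setminus L_{u^*})\ge s$. Integrating (3.2) over this set gives
$$I\ge\mu\,(sv-\nu H).\tag{3.3}$$

*Case 1.* $s\ge1$. Whenever $\mu s\ge1$, we have $I\ge I/(\mu s)\ge v-\nu H/s$. The two choices of $(\mu,\nu)$ give the first two bounds.

*Case 2.* $s<1$ and $v\le5R$. By (3.3) with $\mu=1$, we get $C_j(y^X)\le\frac43H+(1-s)v\le\frac43H+5(1-s)R$.

*Case 3.* $s<1$ and $v>5R$. Let $u$ be the home center of $j$. Then
$$c_{ju}\le2R,\qquad r_u\le R,\qquad h_u(X)\le c_{ju}+R\le3R .$$
So $d_u\le3R<v$, and (3.1) forces $u=u^*$.

Put $\theta=\theta_u(X)$ and $B'=B\setminus B_u(X)$. The set $B'$ has mass at least $w-X$ and is disjoint from $K_u$. On $B'\cap L_u$ we have $g\ge\theta$, because $\theta_u$ is nondecreasing. Using this together with (3.2), the points of $B$, without the atoms, contribute at least $m_1v-\frac43H$ to $I$, where
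$$m_1=y(B\setminus L_u)+\theta\,y(B'\cap L_u).$$
This quantity satisfies both $m_1\ge s$ and $m_1\ge y(B\cap K_u)+\theta(w-X)$.

The set $K_u\setminus B$ and the atom of $u$ lie within distance $5R$ of $j$. They contribute at least a further $m_2(v-5R)$, where $m_2=y(K_u\setminus B)+(1-\theta)/2$. We have
$$m_1+m_2\ge\tfrac12+\tfrac{1-\theta}2+\theta(w-X)=1-\theta(X-s).$$
Therefore
$$
\begin{aligned}
C_j(y^X)&\le\tfrac43H+5R(1-m_1)+(1-m_1-m_2)(v-5R)\\
&\le\tfrac43H+5R(1-s)+(X-s)^+\,\theta\,(v-5R).
\end{aligned}
$$
It remains to show that $\theta(v-5R)\le12R$. If $u$ is the only center, then $\theta=0$. Otherwise let $u'$ attain $\Delta_u$. Since $v>d_u$, (3.1) gives $v\le d_{u'}\le2R+\Delta_u$. Hence
$$\theta(v-5R)\le\theta\Delta_u\le3(h_u(X)+r_u)\le12R.\qquad□$$

### 3.3 The approximation ratio

**Theorem 3.4** *For every fixed $k\ge4$, Algorithm 2.1 returns a solution of the FLPSP$_k$ of cost at most $(k/2+3/4)\,\mathrm{LP}$.*

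**Proof:** By Lemmas 2.2 and 3.2, it suffices to verify (2.4) for $\tilde y=y^X$. Fix a client, drop its index, and put $s=w-1/2$. We may assume $s>0$. Since $X>1/2$ almost surely, $\Pr[\mathcal E]$ is the probability of an orthant event with slack $s$. We combine Lemmas 3.1 and 3.3.

*Case 1.* $s\ge27/16$. Here $\Pr[\mathcal E]\le\min\{1,(4s/9)^2\}\le4s/9$. The left side of (2.4) is at most $2\cdot\frac{9H}{8s}\cdot\frac{4s}9=H$.

*Case 2.* $1\le s<27/16$. The left side of (2.4) is at most $2\cdot\frac{4H}{3s}\cdot\frac{16s^2}{81}\le\frac89H$.

*Case 3.* $s<1$. First, $\Pr[\mathcal E]\le s^2/7$. Next, for $q<w$,
$$\Pr[\mathcal E,\,X>q]\le\tfrac17\min\{s,w-q\}^2\le\tfrac s7\,(w-q).$$
On $\mathcal E$ we have $(X-s)^+=\int_0^{1/2}\mathbf 1[X>w-t]\,dt$. Hence
$$\mathbb E\big[\mathbf 1[\mathcal E,\,X>q]\,(X-s)^+\big]\le\int_0^{1/2}\tfrac17\min\{t,w-q\}^2\,dt\le\int_0^{1/2}\tfrac t7(w-q)\,dt=\frac{w-q}{56}.$$
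For $q\ge w$, both left sides vanish. Put $q=q_j(r)$ and integrate over $r$. Since $h(X)=\int_0^\infty\mathbf 1[X>q_j(r)]\,dr$, (2.3) gives
$$\mathbb E\big[\mathbf 1[\mathcal E]\,h(X)\big]\le\tfrac s7H,\qquad\mathbb E\big[\mathbf 1[\mathcal E]\,(X-s)^+h(X)\big]\le\tfrac1{56}H .$$
The left side of (2.4) is therefore at most
$$\tfrac27\Big(\tfrac43s^2+5s(1-s)+\tfrac32\Big)H\le\tfrac27\Big(\tfrac{75}{44}+\tfrac32\Big)H=\tfrac{141}{154}H.\qquad□$$

## 4 A $(k/2+3/4)$-approximation algorithm for ultrametrics

Suppose now that $c_{ab}\le\max\{c_{ad},c_{db}\}$ for all points $a,b,d$. A *ball* is a nonempty set $\{i\in\mathcal F:c_{ij}\le r\}$ with $j\in\mathcal D$. Any two balls are nested or disjoint.

Call a ball *heavy* if its $y$-mass is at least $X$. Let $O_X$ consist of a cheapest facility from each inclusion-minimal heavy ball. As $X$ ranges over $[1/2,1]$, only polynomially many sets $O_X$ arise.

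**Algorithm 4.1** Run Algorithm 2.1, trying every set $O_X$ in STEP 3 in place of the JMS algorithm.

**Theorem 4.2** *For every fixed $k\ge2$ and every ultrametric instance, Algorithm 4.1 returns a solution of cost at most $(k/2+3/4)\,\mathrm{LP}$.*

**Proof:** Use the thresholds of Lemma 3.1. The penalties are bounded by (2.5). An unrejected client $j$ pays at most $h_j(X)$, and
$$\mathbb E\big[\mathbf 1[\mathcal E_j]h_j(X)\big]=\int_0^\infty\Pr[\mathcal E_j,\,X>q_j(r)]\,dr\le\int_0^\infty(w_j-q_j(r))^+dr=H_j .$$

For $A\subseteq\mathcal F$, let $N_X(A)$ be the number of minimal heavy balls contained in $A$. The opening cost of $O_X$ is $\int_0^\infty N_X(\{i:f_i>t\})\,dt$. So it suffices to prove $\mathbb E\,N_X(A)\le y(A)$.

Let $K_1,\dots,K_n$ be the minimal balls of mass at least $1/2$ contained in $A$. Let $A_b$ be the largest ball in $A$ that contains $K_b$ and no other $K_{b'}$. The sets $A_b$ are disjoint.

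The minimal heavy balls in $A$ are also disjoint, and each contains some $K_b$. If such a ball contains exactly one, then the corresponding $A_b$ is heavy. If it contains at least two, then it properly contains the corresponding sets $A_b$, so none of these is heavy. Hence
$$N_X(A)\le\sum_b\Big(\tfrac12+\tfrac12\mathbf 1[X\le y(A_b)]\Big).$$
Since $\Pr[X\le y(A_b)]\le2y(A_b)-1$, the expectation is at most $\sum_by(A_b)\le y(A)$. □

## 5 A matching lower bound

We build a *reference* instance in which every solution is expensive. We then alter its penalties at random so that a cheap solution appears, while any given oracle answer almost never changes.

Fix $k\ge2$ and a multiple $m>k$ of 4. Put $T=\rho m$ and $W=14m(m+1)^k$. Let $M$ be a large integer. The instance consists of $N=mM$ identical *blocks*.

**Facilities.** A block has one complete binary tree of height 2 for each integer $q$ with $m/2<q\le m$. In this tree a node of height $\eta\in\{0,1,2\}$ has *weight* $2^{\eta-1}q$, and each of the four leaves holds a facility of cost 1. The block also has one isolated node of weight 0, with no facility.

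**Clients.** A *type* is a vector $\tau\in\{0,\dots,m\}^k$. A node of weight $\omega$ holds clients of every type with $\sum_l\tau_l\ge T-\omega$. It holds $W^{2-\eta}$ clients of each such type if it is a tree node of height $\eta$, and one if it is the isolated node. Let $n_0$ be the number of clients in a block. It depends only on $k$ and $m$.

**Distances.** Two distinct points of the same tree are at distance $4W^{\eta-3}$, where $\eta$ is the height of the lowest common ancestor of their nodes. All other pairs of distinct points are at distance $4T$. This is an ultrametric.

**Penalties.** Let $\mathcal D_{l,b}$ be the set of clients with $\tau_l=b$, and let $G(S)=\min\{|S|,M\}$. The reference penalties are
$$P_l(S)=4Tm\,G(S\cap\mathcal D_{l,0})+m\sum_{b=1}^mG(S\cap\mathcal D_{l,b}).\tag{5.1}$$

**Lemma 5.1** *Every solution of the reference instance costs at least $(N-kM)\,T$.*

**Proof:** Call $(l,b)$ *paid* if $|S_l\cap\mathcal D_{l,b}|\ge M$. If some $(l,0)$ is paid, the cost is at least $4TN$. Otherwise let $b_l$ be the largest $b$ for which $(l,b)$ is not paid. The penalties total at least $N\sum_l(m-b_l)$.

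At least $N-kM$ blocks avoid all the sets $S_l\cap\mathcal D_{l,b_l}$. In such a block, no client of type $(b_1,\dots,b_k)$ is rejected. Put $t=T-\sum_lb_l$. This type occurs at exactly the nodes of weight at least $t$. If $t\le0$, the isolated node alone costs $4T$ in each of these blocks, and we are done.

Suppose $t>0$. If a tree node of weight at least $t$ has no open facility below it, its clients pay at least 4 for connection. So the tree with parameter $q$ costs at least 1 if $2q\ge t$, at least 2 if $q\ge t$, and at least 4 if $q/2\ge t$. For any real $a$, at least $\min\{m/2,\,m-a\}$ values of $q$ satisfy $q\ge a$. The opening and connection cost of the block is therefore at least
$$\begin{cases}2m,&t\le m/4,\\ m+2(m-2t),&m/4\le t\le m/2,\\ m/2+(m-t),&m/2\le t\le m,\\ m-t/2,&t\ge m.\end{cases}$$
In every case this is at least $3m/2-t$. The total cost is thus at least $N-kM$ times
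$$\sum_l(m-b_l)+\frac{3m}2-t=km+\frac{3m}2-T=T.\qquad□$$

We next plant a solution, independently in each block. In the tree with parameter $q$, give the four leaves consecutive intervals of the real line, from left to right, each of length $q/(2T)$. Choose $U$ uniformly in $[0,1)$, and open the facilities whose intervals meet $U+\mathbb Z$. A node of weight $\omega$ then has an open facility below it with probability $\min\{1,\omega/T\}$.

If a node has an open facility below it, its clients are connected there. Otherwise each of its clients, of type $\tau$ say, is handed to provider $l$ with probability $\tau_l/\sum_{l'}\tau_{l'}$. Let $R_{l,b}$ be the set of clients of $\mathcal D_{l,b}$ handed to provider $l$. Since $\sum_{l'}\tau_{l'}\ge T-\omega$,
$$\Pr[j\in R_{l,b}]\le b/T\quad\text{for all }j\in\mathcal D_{l,b}.\tag{5.2}$$

The *planted* instance is obtained by replacing, for each $l$ and each $b\ge1$, the function $G$ in (5.1) by
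$$G_{l,b}(S)=\min\Big\{M,\ |S\setminus R_{l,b}|+\min\big\{|S\cap R_{l,b}|,\ \tfrac{b+1}{T}M\big\}\Big\}.$$
This is a truncation of a nondecreasing submodular function, so it is nondecreasing and submodular.

**Lemma 5.2**

(1) *The expected optimal cost of the planted instance is at most $N(m+4)$.*

(2) *For each fixed $S\subseteq\mathcal D_{l,b}$ with $b\geq1$, we have $\Pr[G_{l,b}(S)\ne G(S)]\le\exp(-2M/(Tn_0)^2)$.*

**Proof:** (1) Consider the planted solution. Its connection cost per block is at most $\frac m2\cdot7\cdot(m+1)^k\cdot\frac4W=1$. By (5.2), $R_{l,0}=\emptyset$ almost surely. Its expected opening and penalty costs, divided by $N$, total at most
$$\sum_{q=m/2+1}^m\frac{2q}T+k\sum_{b=1}^m\frac{b+1}T=\frac{m(3m+2)+2km(m+3)}{4T}=m+\frac{6k+2}{2k+3}<m+3 .$$

(2) Fix a subset $S'\subseteq S$ of size $\min\{|S|,M\}$. If $|S'\cap R_{l,b}|\le(b+1)M/T$, then $G_{l,b}(S)\ge G_{l,b}(S')=G(S)$, so the two functions agree on $S$.

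By (5.2), $|S'\cap R_{l,b}|$ has mean at most $bM/T$. It is a sum of at most $M$ independent variables with values in $[0,n_0]$, one for each block meeting $S'$. Hoeffding's inequality gives the bound. □

**Theorem 5.3** *For every fixed $k\ge2$ and $\varepsilon>0$ there is $\delta>0$ with the following property. No algorithm for the FLPSP$_k$, even a randomized one, that makes at most $2^{\delta n_c}$ oracle calls has expected approximation ratio $k/2+3/4-\varepsilon$. This holds even for ultrametric instances with unit opening costs.*

**Proof:** Choose $m$ with $\rho\,(m-k)/(m+4)>\rho-\varepsilon$. Since $n_c=mMn_0$, we can choose $\delta$, independent of $M$, so that $Q:=2^{\delta n_c}=\exp(M/(Tn_0)^2)$.

Fix the random bits of the algorithm and run it on the reference instance. Regard its output sets $S_1,\dots,S_k$ as $k$ further queries. By Lemma 5.2(2) and a union bound, all these queries have the same answers in the planted instance, except with probability at most $m(Q+k)/Q^2$. This tends to 0 as $M\to\infty$.

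When the answers agree, the algorithm returns the same solution on the planted instance, at the same cost. By Lemma 5.1, its expected cost on the planted instance is at least $(1-o(1))(N-kM)T$. By Lemma 5.2(1), its approximation ratio is at least
$$(1-o(1))\,\frac{(N-kM)T}{N(m+4)}=(1-o(1))\,\rho\,\frac{m-k}{m+4},$$
which exceeds $\rho-\varepsilon$ for large $M$. □

Theorems 3.4, 4.2 and 5.3 together show that $k/2+3/4$ is the exact approximation threshold of the FLPSP$_k$ in the value-oracle model, for every fixed $k\ge4$ in general metrics and for every fixed $k\ge2$ in ultrametrics. Whether it is also the threshold for $k=2$ and $k=3$ in general metrics remains open.

## References

[1] Byrka, J., Lewandowski, M.: Concave connection cost facility location and the star inventory routing problem. arXiv:1912.00770 (2019)

[2] Charikar, M., Guha, S., Tardos, É., Shmoys, D.B.: A constant-factor approximation algorithm for the $k$-median problem. Journal of Computer and System Sciences **65**, 129–149 (2002)

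[3] Charikar, M., Khuller, S., Mount, D.M., Narasimhan, G.: Algorithms for facility location problems with outliers. In: Proceedings of SODA, pp. 642–651 (2001)

[4] Charikar, M., Li, S.: A dependent LP-rounding approach for the $k$-median problem. In: Proceedings of ICALP (2012)

[5] Chekuri, C., Ene, A.: Submodular cost allocation problem and applications. In: Proceedings of ICALP (2011)

[6] Chudak, F.A., Nagano, K.: Efficient solutions to relaxations of combinatorial problems with submodular penalties via the Lovász extension and non-smooth convex optimization. In: Proceedings of SODA, pp. 79–88 (2007)

[7] Geunes, J., Levi, R., Romeijn, H.E., Shmoys, D.B.: Approximation algorithms for supply chain planning and logistics problems with market choice. Mathematical Programming **130**, 85–106 (2011)

[8] Goel, G., Karande, C., Tripathi, P., Wang, L.: Approximability of combinatorial problems with multi-agent submodular cost functions. In: Proceedings of FOCS (2009)

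[9] Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

[10] Guha, S., Khuller, S.: Greedy strikes back: improved facility location algorithms. Journal of Algorithms **31**, 228–248 (1999)

[11] Guruswami, V., Sachdeva, S., Saket, R.: Inapproximability of minimum vertex cover on $k$-uniform $k$-partite hypergraphs. SIAM Journal on Discrete Mathematics **29**, 36–58 (2015)

[12] Hajiaghayi, M., Mahdian, M., Mirrokni, V.: Metric facility location at the approximation threshold. arXiv:2611.35229 (2026)

[13] Hayrapetyan, A., Swamy, C., Tardos, É.: Network design for information networks. In: Proceedings of SODA, pp. 933–942 (2005)

[14] Jain, K., Mahdian, M., Markakis, E., Saberi, A., Vazirani, V.V.: Greedy facility location algorithms analyzed using dual fitting with factor-revealing LP. Journal of the ACM **50**, 795–824 (2003)

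[15] Jain, K., Mahdian, M., Saberi, A.: A new greedy approach for facility location problems. In: Proceedings of STOC, pp. 731–740 (2002)

[16] Li, S.: A 1.488 approximation algorithm for the uncapacitated facility location problem. In: Proceedings of ICALP, Part II, pp. 77–88 (2011)

[17] Li, Y., Du, D., Xiu, N., Xu, D.: Improved approximation algorithms for the facility location problems with linear/submodular penalty. Optimization Online (2012); journal version in Algorithmica **73** (2015)

[18] Lovász, L.: On minimax theorems of combinatorics (in Hungarian). Matematikai Lapok **26**, 209–264 (1975)

[19] Mizutani, R.: An approximation algorithm for monotone submodular cost allocation. arXiv:2511.00470 (2025)

[20] OpenAI: The approximation threshold for metric $k$-median. Preprint, github.com/openai/math (2026)

[21] Santiago, R., Shepherd, F.B.: Multi-agent submodular optimization. arXiv:1803.03767 (2018)

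[22] Shmoys, D.B., Tardos, É., Aardal, K.I.: Approximation algorithms for facility location problems. In: Proceedings of STOC, pp. 265–274 (1997)

[23] Svitkina, Z., Fleischer, L.: Submodular approximation: sampling-based algorithms and lower bounds. SIAM Journal on Computing **40**, 1715–1737 (2011)

[24] Svitkina, Z., Tardos, É.: Facility location with hierarchical facility costs. ACM Transactions on Algorithms **6** (2010)
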